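\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\Cb}{\overline{\mathbb C}}
\newcommand{\bP}{\mathbf P}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathcal R}
\newcommand{\ab}{{\rm abs}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{A finiteness theorem for best rational approximation\\ in the chordal metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In their study of robust Pad\'e approximants, Beckermann and Matos raised the problem of describing the error of best rational approximation in the uniform chordal metric. We solve this problem for approximants of type $(n,n)$, up to a factor polynomial in $n$. For any compact set $K\subset\C$ and any continuous function from $K$ to the Riemann sphere, the best error on $K$ is at most $C(n+1)^2\log^4(n+2)$ times the supremum of the best errors on subsets of $2n+2$ points, where $C$ is an absolute constant. On each such subset the best error is the smallest singular value of an explicit matrix.

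We also show that weighted linearized least squares determines the best error up to a factor $C(n+1)\log^4(n+2)$, and that this is optimal apart from the constant and the logarithms. Both bounds carry over to the usual uniform norm. The main step of the proof is an elimination of Froissart doublets whose cost depends only on the degree.
\end{abstract}

\noindent{\bf AMS Classification (2020):} 41A20, 30E10, 41A21, 65D15

\section{Introduction and statement of the main results}\label{sec1}

When a function $f$ has poles on the set $K$ where it is to be approximated, a natural measure of the error of a rational approximant $r$ is
$$
 \chi_K(f,r)=\max_{z\in K}\chi(f(z),r(z)),\qquad
 \chi(a,b)=\frac{|a-b|}{\sqrt{1+|a|^2}\sqrt{1+|b|^2}} .
$$
A small error in this uniform chordal metric on a disk leaves no room for spurious poles. Indeed, $r$ cannot have a pole next to a zero, a so-called Froissart doublet, unless $f$ itself varies rapidly there, see \cite{BM,BLM}. Denote by $\R_{n,n}$ the set of rational functions with numerator and denominator of degree at most $n$, including the constant $\infty$. We are interested in the quantity
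$$
 E_n(f,K)=\inf\{\chi_K(f,r): r\in\R_{n,n}\}.
$$
Beckermann and Matos \cite[\S1.3]{BM} showed that it limits the accuracy of well-conditioned Pad\'e approximants. They observed that this could give a stopping criterion for methods like that of Gonnet, G\"uttel and Trefethen \cite{GGT}, and listed the study of the best chordal error as an open problem.

For real approximation on an interval, the alternation theorem reduces the error to at most $2n+2$ points. In the complex plane there is no such theorem, even for the usual uniform norm: the problem is not convex, and the known necessary conditions and sufficient conditions for optimality do not coincide \cite{Gut,Rut}. The theory of Hankel operators \cite{AAK} is a powerful substitute for functions analytic on a disk. However, it works with boundary values, and these hardly notice a Froissart doublet inside the disk. The aim of the present paper is to show that $2n+2$ points still determine the error, up to a factor depending only and polynomially on $n$.

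We first fix some notation. Throughout, $n\geq1$, the set $K\subset\C$ is compact with at least $2n+2$ points, and $f:K\to\Cb$ is continuous with respect to $\chi$. This covers functions meromorphic in a neighborhood of $K$, and arbitrary data on a finite set. We put
$$
 N=n+1,\qquad \Lambda=\log(n+2).
$$
The letters $C,c$ denote positive absolute constants which may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for the spectral norm. Let $\V$ be the space, of dimension $2N$, of pairs $P=(p,q)^t$ of polynomials of degree at most $n$. Let $\Phi(z)\in\C^2$ be a unit vector with $\Phi_1(z)/\Phi_2(z)=f(z)$, and write $[x,y]=x_1y_2-x_2y_1$. Then, wherever $P\neq0$,
\begin{equation}\label{chordal}
 \chi(f,p/q)=|[\Phi,P]|\,/\,|P| .
\end{equation}

\subsection{Sets of $2n+2$ points and a related matrix}

Let $Z=\{z_1,\dots,z_{2N}\}\subset K$ consist of distinct points, and put $\omega(z)=\prod_i(z-z_i)$. Let the columns of $Q\in\C^{2N\times N}$ be an orthonormal basis of the range of the weighted Vandermonde matrix $(z_i^k/\sqrt{|\omega'(z_i)|})_{i=1,\dots,2N;\,k=0,\dots,n}$. We define the square matrix
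$$
 A(Z)=\bigl[\,-{\rm diag}(\Phi_2(z_i))\,Q\ \ \ {\rm diag}(\Phi_1(z_i))\,Q\,\bigr]\in\C^{2N\times 2N}.
$$
The following formula is a chordal version of known facts, see \S\ref{sec6.1}.

\begin{theorem}\label{thm_points}
 $E_n(f,Z)=\sigma_{\min}(A(Z))$.
\end{theorem}

Thus every $Z$ provides a lower bound for $E_n(f,K)$ by linear algebra. Our first main result is the converse. Put
$$
 \delta_n(f,K)=\sup\{E_n(f,Z): Z\subset K,\ \#Z=2n+2\}.
$$

\begin{theorem}\label{thm_finite}
 There is an absolute constant $C$ such that, for all $n,K,f$ as above,
 $$
 \delta_n(f,K)\leq E_n(f,K)\leq C\,(n+1)^2\log^4(n+2)\,\delta_n(f,K).
 $$
\end{theorem}

The number $2n+2$ cannot be lowered, since the error on $2n+1$ points is always zero by Lemma~\ref{lem_linear} below. The constant involves neither the geometry of $K$ nor the number or position of the poles of $f$.

In particular we obtain a direct and an inverse theorem. The sequences $E_n(f,K)$ and $\delta_n(f,K)$ have the same $n$th root asymptotics, and one decays faster than every power of $n$ if and only if the other does. Also, $\liminf n^3\delta_n(f,K)=0$ forces $f$ to be meromorphic, or identically $\infty$, in each component of the interior of $K$.

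\subsection{Weighted least squares and spurious poles}

In computations one often replaces the error by the linearized residual $[\Phi,P]$. For a positive measure $\mu\neq0$ with finite support in $K$, let
\begin{equation}\label{def_lambda}
 \lambda(\mu)^2=\min_P\frac{\int|[\Phi,P]|^2d\mu}{\int|P|^2d\mu},\qquad
 \lambda_n(f,K)=\sup_\mu\lambda(\mu),
\end{equation}
the minimum being over those $P\in\V$ for which the denominator is positive. By \eqref{chordal} we have $\lambda(\mu)\leq E_n(f,{\rm supp}\,\mu)$. For finite $K$, deciding whether $\lambda_n(f,K)<\epsilon$ is a convex feasibility problem, see the proof of Lemma~\ref{lem_mixture}. A small linearized residual does not control the error at places where $p$ and $q$ are both small, that is, near Froissart doublets. Our second main result determines, up to logarithms, how much this can cost.

\begin{theorem}\label{thm_weights}
 There is an absolute constant $C$ such that the following statements hold for all $n,K,f$ as above.
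 \begin{description}
 \item[(a)] $\lambda_n(f,K)\leq E_n(f,K)\leq C\,(n+1)\log^4(n+2)\,\lambda_n(f,K)$.
 \item[(b)] $E_n(f,K)\leq C\,(n+1)\log^4(n+2)\,\sup\{E_n(f,K_0): K_0\subset K,\ \#K_0\leq32(n+1)\}$.
 \end{description}
 Neither upper bound holds for all $K,f$ with a factor smaller than $n+1$, even if in {\bf (b)} we replace $32(n+1)$ by any number depending only on $n$.
\end{theorem}

\subsection{The uniform norm and a stopping criterion}

Suppose that $f$ is finite on $K$. We add the superscript ``abs'' to $E_n$, $\delta_n$ and $\lambda_n$ if $\chi(f,r)$ is replaced by $|f-r|$, and the quotient in \eqref{def_lambda} by $\int|fq-p|^2d\mu/\int|q|^2d\mu$. Using the pair $(tp,q)^t$ for the function $tf$, we find for $t>0$ that
\begin{equation}\label{scaling}
 E_n(tf,K)\leq tE_n^{\ab}(f,K),\qquad \lambda_n(tf,K)\leq t\lambda_n^{\ab}(f,K),\qquad
 \lim_{t\to0}\frac{E_n(tf,K)}t=E_n^{\ab}(f,K).
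\end{equation}
The limit holds because $\chi_K(tf,r)=\mathcal O(t)$ implies $r=\mathcal O(t)$ on $K$, and hence $|tf-r|\leq(1+\mathcal O(t^2))\chi(tf,r)$. Letting $t\to0$ gives the following consequence, the lower bounds being obvious.

\begin{corollary}\label{cor_abs}
 For continuous $f:K\to\C$, the inequalities of Theorem~\ref{thm_finite} and Theorem~\ref{thm_weights} also hold for $E_n^{\ab}$, $\delta_n^{\ab}$ and $\lambda_n^{\ab}$.
\end{corollary}

Now let $K=\mathbb D$ be the closed unit disk. Let $r\in\R_{n+1,n+1}$ be nondegenerate, that is, of exact degree $n+1$, and let $\kappa(S)$ be the condition number of its Sylvester-like matrix in the sense of \cite{BM}. According to \cite[Theorem~1.4]{BM}, we have $2\chi_{\mathbb D}(r,\wt r)\kappa(S)^2\geq(2n+3)^{-2}$ for all $\wt r\in\R_{n,n}$. Thus
$$
 \chi_{\mathbb D}(f,r)\geq\frac1{2(2n+3)^2\kappa(S)^2}-CN^2\Lambda^4\,\delta_n(f,\mathbb D).
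$$
In other words, once all the matrices $A(Z)$ are nearly singular, no function of degree $n+1$ is both accurate and well-conditioned.

The paper is organized as follows. In \S\ref{sec2} we give examples, the last of which proves the optimality statement of Theorem~\ref{thm_weights}. In \S\ref{sec3} we prove Theorem~\ref{thm_points} and pass from weights to small sets of points. In \S\ref{sec4} we construct a matrix polynomial with small residual on $K$. From it we extract in \S\ref{sec5} a single rational function, which completes the proofs. Earlier work is discussed in \S\ref{sec6}, and \S\ref{sec7} contains concluding remarks.

\section{Some examples}\label{sec2}

\begin{example}
 Let $f(z)=z/(z-a)$ with small $a\neq0$. On the unit circle $f$ differs from the constant $1$ by $\mathcal O(|a|)$. But $f(0)=0$ and $f(a)=\infty$, and so no constant is closer than $1/\sqrt2$ to $f$ in $\chi_{\mathbb D}$. Hence a description of the chordal error with constants independent of $f$ has to look inside the disk.
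\end{example}

\begin{example}
 Let $Z$ be the set of $2N$th roots of unity, so that $|\omega'|$ is constant on $Z$. By Theorem~\ref{thm_points} and the argument for \eqref{scaling}, $E_n^{\ab}(f,Z)^2$ is the minimum of $\sum_Z|fq-p|^2/\sum_Z|q|^2$. By Parseval's identity, $E_n^{\ab}(f,Z)$ is therefore the smallest singular value of the Toeplitz matrix $(\widehat c_{n+1+j-k})_{j,k=0,\dots,n}$ of discrete Fourier coefficients of $f$. For $f$ analytic on $\mathbb D$ this is, up to aliasing, the matrix defining the $[n|n]$ Pad\'e denominator with one row added.
\end{example}

\begin{example}\label{exa_sharp}
 Let $K=\{e^{-T}\leq|z|\leq1\}$ and $f(z)=1+\frac2T\log|z|$. A rational function without poles in $K$ has the same mean value on both boundary circles, where $f=\pm1$. Hence $E_n^{\ab}(f,K)\geq1$.

 Put $h_j=-1+(2j+1)/N$ for $j=0,\dots,n$. There are monomials $q_j=c_jz^j$ such that
 $$
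 |q_j(z)|^2=\gamma(z)\exp\bigl(-NT(f(z)-h_j)^2/4\bigr)
 $$
 with $\gamma>0$ independent of $j$. Every value of $f$ is within $1/N$ of some $h_j$. Therefore
 $$
 \sum_j|fq_j-h_jq_j|^2\leq(N^{-2}+o(1))\sum_j|q_j|^2
 $$
 uniformly on $K$ for $T\to\infty$. Integrating with respect to any $\mu$ shows that $\lambda_n^{\ab}(f,K)\leq1/N+o(1)$.

 Next fix $M$ and $0<\eta<1/N$, and let $K_0\subset K$ have at most $M$ points. For $k=1,\dots,n$, choose $t_k$ within $\eta$ of $-1+2k/N$ and at distance at least $\eta/(M+1)$ from $f(K_0)$. Consider
 $$
 r(z)=h_0+\frac2N\sum_{k=1}^n\frac{z}{z+e^{T(t_k-1)/2}} .
 $$
 On $K_0$ the $k$th fraction is $1+o(1)$ if $f(z)>t_k$, and $o(1)$ otherwise. Hence $E_n^{\ab}(f,K_0)\leq1/N+\eta+o(1)$, uniformly in $K_0$. In view of \eqref{scaling}, the functions $tf$ with small $t$ prove the last assertion of Theorem~\ref{thm_weights}.
\end{example}

\section{Small sets of points and proof of Theorem~\ref{thm_points}}\label{sec3}

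We start with a technical statement which allows for common zeros of $p$ and $q$. It holds for compact sets of any cardinality.

\begin{lemma}\label{lem_linear}
 $E_n(f,K)$ is the smallest $\epsilon\geq0$ for which there is a $P\in\V\setminus\{0\}$ with
 \begin{equation}\label{linear}
 |[\Phi,P]|\leq\epsilon|P|\quad\mbox{on $K$}.
 \end{equation}
 Moreover, $E_n(f,K)$ is the supremum of $E_n(f,K')$ over all finite $K'\subset K$.
\end{lemma}
\begin{proof}
 By compactness of the unit sphere of $\V$ there is a smallest $\epsilon$, and it is at most $E_n(f,K)$ by \eqref{chordal}. Conversely, assume \eqref{linear}. Write $P=\pi P_0$ with a scalar polynomial $\pi$ and with $P_0$ having coprime components, whose quotient we call $r_0$. Then $\chi(f,r_0)\leq\epsilon$ on $K$ outside the zeros of $\pi$, and by continuity also at those zeros which are not isolated in $K$.

 Let $y_1,\dots,y_l$ be the remaining zeros of $\pi$ in $K$, and choose $P_1\in\V$ with $P_1(y_i)=\Phi(y_i)$. For $t\neq0$, the quotient of the components of $\prod_i(z-y_i)P_0+tP_1\in\V$ equals $f$ at each $y_i$. For $t\to0$ it tends to $r_0$ uniformly on the compact set $K\setminus\{y_1,\dots,y_l\}$. Thus $E_n(f,K)\leq\epsilon$.

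 The last assertion follows from the finite intersection property, since each $z\in K$ defines through \eqref{linear} a closed subset of the unit sphere of $\V$.
\end{proof}

In the rest of this section we use the linear functionals
$$
 a_z(P)=\Phi(z)^*P(z),\qquad b_z(P)=[\Phi(z),P(z)].
$$
They are the coordinates of $P(z)$ in an orthonormal basis of determinant one. Hence
\begin{equation}\label{coordinates}
 |P(z)|^2=|a_z(P)|^2+|b_z(P)|^2,\qquad
 [P(z),\wt P(z)]=a_z(P)b_z(\wt P)-b_z(P)a_z(\wt P).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_points}]
 By the definition of $Q$, the number $\sigma=\sigma_{\min}(A(Z))$ equals $\lambda(\mu)$ for the weights $\mu(z_i)=1/|\omega'(z_i)|$. Thus $\sigma\leq E_n(f,Z)$. If $\sigma=0$ then equality follows from Lemma~\ref{lem_linear}.

 Suppose that $\sigma>0$. Fix square roots of the numbers $\omega'(z_i)$, and associate with $P\in\V$ the vectors $a,b\in\C^{2N}$ with entries $a_{z_i}(P)/\sqrt{\omega'(z_i)}$ and $b_{z_i}(P)/\sqrt{\omega'(z_i)}$. The map $P\mapsto b$ is bijective. So $a=Mb$ with some matrix $M=M(Z)$, and
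 \begin{equation}\label{sigmaM}
 \sigma^{-2}=1+\|M\|^2 .
 \end{equation}
 For $P,\wt P\in\V$ the polynomial $[P,\wt P]$ has degree at most $2N-2$, and hence $\sum_i[P,\wt P](z_i)/\omega'(z_i)=0$. By \eqref{coordinates} this means that $a^t\wt b=b^t\wt a$, that is, $M=M^t$. The Takagi factorization of $M$ provides a vector $b\neq0$ with $Mb=\|M\|\overline b$. The corresponding $P$ satisfies $|b_{z_i}(P)|=\sigma|P(z_i)|$ for every $i$, and Lemma~\ref{lem_linear} gives $E_n(f,Z)\leq\sigma$.
\end{proof}

The symmetry of $M$ also enters the next result, whose first part uses volume sampling \cite{DRVW}.

\begin{lemma}\label{lem_sampling}
 Let $\lambda=\lambda(\mu)>0$. Then the support of $\mu$ contains
 \begin{description}
 \item[(a)] a set $Z$ of $2N$ points with $E_n(f,Z)\geq\lambda/(3N)$;
 \item[(b)] a set $K_0$ of at most $32N$ points with $E_n(f,K_0)\geq\lambda/3$.
 \end{description}
\end{lemma}
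\begin{proof}
 The support of $\mu$ has more than $n$ points, since otherwise we could interpolate $\Phi$ there. Hence $\int|b_z(P)|^2d\mu(z)$ is the square of a Hilbert norm on $\V$. With $\eta^2=\lambda^{-2}-1$ we have
 \begin{equation}\label{eta}
 \int|a_z(P)|^2d\mu\leq\eta^2\int|b_z(P)|^2d\mu,\qquad P\in\V .
 \end{equation}

 For (a), put $d=2N$. Let $\Gamma=\Gamma(z_1,\dots,z_d)$ be the determinant with rows $b_{z_1},\dots,b_{z_d}$, written in an orthonormal basis of $\V$. Let $\Gamma_{ij}$ be obtained from it by replacing the $j$th row by $a_{z_i}$. If $\Gamma\neq0$ then the points are distinct, and Cramer's rule gives $M_{ij}=(\Gamma_{ij}/\Gamma)\sqrt{\omega'(z_j)}/\sqrt{\omega'(z_i)}$. Since $M$ is symmetric, $|M_{ij}|^2=|M_{ij}M_{ji}|$, and so
 \begin{equation}\label{cramer}
 |\Gamma|^2\|M\|^2\leq\sum_{i,j}|\Gamma_{ij}\Gamma_{ji}| .
 \end{equation}
 We integrate each term on the right with respect to $\mu^{\otimes d}$, first keeping fixed the points other than $z_i,z_j$. We may assume that the fixed rows are independent, as otherwise all determinants involved vanish. Let $W\subset\V$ be their common kernel. Then $\Gamma$, $\Gamma_{ij}$ and $\Gamma_{ji}$ are, up to sign, one and the same number $\gamma$ times the determinant of the remaining rows restricted to $W$.

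 For $i=j$ we have $\dim W=1$. The integral of $|\Gamma|^2$ over $z_j$ is $|\gamma|^2$, and that of $|\Gamma_{jj}|^2$ is at most $\eta^2|\gamma|^2$ by \eqref{eta}. For $i\neq j$ we have $\dim W=2$, and the integral of $|\Gamma|^2$ over $z_i,z_j$ is $2|\gamma|^2$. That of $|\Gamma_{ij}\Gamma_{ji}|$ is
 $$
 |\gamma|^2\Bigl(\int\bigl|\det\nolimits_W(b_z,a_z)\bigr|\,d\mu\Bigr)^2
 \leq|\gamma|^2\int\bigl|b_z|_W\bigr|^2d\mu\int\bigl|a_z|_W\bigr|^2d\mu\leq4\eta^2|\gamma|^2 .
 $$
 Therefore the integral of the right-hand side of \eqref{cramer} is at most $2d^2\eta^2\int|\Gamma|^2d\mu^{\otimes d}$, and the last integral is positive. Hence there is a $Z$ with $\Gamma\neq0$ and $\|M\|^2\leq2d^2\eta^2$. By \eqref{sigmaM}, $E_n(f,Z)^{-2}\leq8N^2\lambda^{-2}$, as required.

 For (b) we use the following case of the theorem of Batson, Spielman and Srivastava \cite{BSS}. Given finitely many linear forms $l_z$ on $\mathbb R^k$, there are numbers $t_z\geq0$, at most $4k$ of them nonzero, with $\sum l_z^2\leq\sum t_zl_z^2\leq9\sum l_z^2$. We apply it to
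 $$
 l_z(P,P')=\sqrt{\mu(z)}\,{\rm Re}\,(b_z(P)+a_z(P'))
 $$
 on $\V\times\V$, which has real dimension $8N$. Put $\nu(z)=t_z\mu(z)$. Adding the inequalities for $(P,0)$ and $(iP,0)$, and likewise those for $(0,P)$ and $(0,iP)$, we see that \eqref{eta} holds for $\nu$ with $9\eta^2$ in place of $\eta^2$. Thus $\lambda(\nu)\geq\lambda/3$, and we take $K_0={\rm supp}\,\nu$.
\end{proof}

\section{From weights to a matrix polynomial}\label{sec4}

We regard a vector or matrix $u$ of polynomials of degree at most $k$ as defined on $\Cb$ up to a scalar factor, its value at $\infty$ being the coefficient of $z^k$. Suppose that $k\geq1$ and that $u$ vanishes nowhere on $\Cb$. Then $u$ defines a nonconstant curve in projective space, and its area measure $\mathfrak m=\frac1{4\pi}\nabla^2\log|u|^2$ has total mass $k$.

We measure projective distance by the sine of the angle. If two lines have distance at most $s$, then they contain unit vectors which differ by at most $\sqrt2s$. The following is a form of Lelong's classical area estimate.

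\begin{lemma}\label{lem_area}
 Let $z_0\in\Cb$ and $0<s<1$. The connected component $\Omega$ containing $z_0$ of the set $\{z:{\rm dist}(u(z),u(z_0))<s\}$ satisfies $\mathfrak m(\Omega)\geq s^2$. Consequently, the curve is covered by at most $4k/s^2$ balls of radius $s$ centered on the curve.
\end{lemma}
\begin{proof}
 In unitary coordinates write $u=u_0\cdot(1,x)$ with $x(z_0)=0$. Then $x$ is holomorphic on $\overline\Omega$, and $|x|^2/(1+|x|^2)=s^2$ on $\partial\Omega$. By approximating $s$ from below we may assume that $\partial\Omega$ is smooth. Green's formula gives
 $$
 \mathfrak m(\Omega)=\frac1{4\pi}\int_{\partial\Omega}\partial_\nu\log(1+|x|^2)\,|dz|
 =\frac{s^2}{2\pi}\int_{\partial\Omega}\partial_\nu\log|x|\,|dz|\geq s^2,
 $$
 because $\log|x|$ is subharmonic in $\Omega$ with Riesz mass at least $1$ at $z_0$. For the covering, take a maximal set of points of the curve with mutual distances at least $s$. The open balls of radius $s/2$ around them are disjoint, and each carries mass at least $s^2/4$.
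\end{proof}

For a matrix $\bP$ with columns $P_1,\dots,P_D\in\V$, we write $[\Phi,\bP]$ for the row vector with entries $[\Phi,P_i]$. We call $\bP$ \emph{regular} if $\bP(z)$ has rank $2$ for all $z\in\Cb$. For $D\geq3$ the matrices of smaller rank have codimension at least $2$, and so regularity can be achieved by an arbitrarily small perturbation of the coefficients.

\begin{lemma}\label{lem_mixture}
 Let $K$ be finite and $\epsilon_0>\lambda_n(f,K)$. Then there is a regular $\bP$ with $D$ columns, $4\leq D\leq C\Lambda$, such that $|[\Phi,\bP]|\leq C\sqrt\Lambda\,\epsilon_0|\bP|$ on $K$.
\end{lemma}
\begin{proof}
 Let $H_z$ be the matrix of the Hermitian form $|[\Phi(z),P(z)]|^2-\epsilon_0^2|P(z)|^2$ on $\V$. By assumption, every convex combination of the $H_z$ has a negative eigenvalue. By the minimax theorem, there is a positive semidefinite $X$ of trace one with ${\rm tr}(XH_z)<0$ for all $z\in K$. Factoring $X$ gives a matrix $\bP_0$ with $2N\geq4$ columns and
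 $$
 |[\Phi,\bP_0]|<\epsilon_0|\bP_0|\quad\mbox{on $K$}.
 $$
 Since $K$ is finite, we may assume that $\bP_0$ is regular.

 We now reduce the number of columns. Let $\Xi$ be a $2N\times D$ matrix of independent standard complex Gaussian variables. With probability at least $3/4$ we have $\|\Xi\|^2\leq8ND$. Put $h=1/(16\sqrt{ND})$. We apply Lemma~\ref{lem_area} with radius $h$ to two curves: to $\bP_0$, with $k=n$, and to the exterior product of its two rows, with $k=2n$. This gives at most $CN^2D$ centers.

 A center of the first kind is a matrix $U$ with $|U|=1$. Let $v$ be its dominant right singular vector. Then $|U\Xi|^2\geq|v^*\Xi|^2/2$, and hence $|U\Xi|\leq1/2$ has probability at most $2^{-D}$.

 A center of the second kind is a two-dimensional space of row vectors. The squared Frobenius norm of the restriction of $\Xi$ to this space is a sum of $2D$ independent standard exponential variables. It exceeds $8D$ with probability at most $2^{2D}e^{-4D}\leq2^{-D}$.

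 Take $D=\lceil C\Lambda\rceil$ with $C$ large. Then, with probability at least $1/2$, the bound for $\|\Xi\|$ holds and none of these events occurs. The projective distance between the exterior products of two planes is at least the sine of their largest principal angle. Since $\sqrt2h\|\Xi\|\leq1/4$, we conclude that, for all $z$ and all $y$ in the row space of $\bP_0(z)$,
 $$
 |\bP_0(z)\Xi|\geq\tfrac14|\bP_0(z)|,\qquad |y\,\Xi|\leq(\sqrt{8D}+1)|y| .
 $$
 The vector $[\Phi(z),\bP_0(z)]$ belongs to this row space. Hence a small regular perturbation of $\bP_0\Xi$ has the required property.
\end{proof}

\section{Proofs of Theorem~\ref{thm_finite} and of Theorem~\ref{thm_weights}}\label{sec5}

A random linear combination of the columns of $\bP$ approximates $f$ well at most points of $K$, but in general it has Froissart doublets. We will remove them by means of the following lemma.

\begin{lemma}\label{lem_delete}
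 Let $r\in\R_{n,n}$, and let $\Delta_j$ be finitely many bounded Jordan domains with analytic boundaries and disjoint closures. Let $\rho_j$ be holomorphic on $\overline\Delta_j$. Suppose that $r$ has at most one pole in $\Delta_j$, counting multiplicity, and that $|r-\rho_j|\leq\theta_j$ on $\partial\Delta_j$. Let $S$ be the sum of the principal parts of $r$ at these poles, and $\Theta=\sum_j\theta_j$. Then $r-S\in\R_{n,n}$, and
 $$
 |S|\leq4\Theta\quad\mbox{outside $\textstyle\bigcup_j\Delta_j$},\qquad
 |r-S-\rho_j|\leq5\Theta\quad\mbox{in $\Delta_j$}.
 $$
\end{lemma}
\begin{proof}
 Let $a/(z-\zeta)$ be the principal part belonging to $\Delta_j$. Let $\psi$ map the unit disk conformally onto $\Delta_j$ with $\psi(0)=\zeta$. The maximum principle for $u\cdot(r-\rho_j)(\psi(u))$ gives $|a|\leq\theta_j|\psi'(0)|$. By Koebe's one-quarter theorem, $|z-\zeta|\geq|\psi'(0)|/4$ for $z\notin\Delta_j$, which implies the first inequality. The second follows from the maximum principle for $r-S-\rho_j$.
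\end{proof}

We will also use Schottky's theorem in the following form. If $h$ is holomorphic in $|u|<4s$, omits the values $0$ and $1$, and satisfies $|h|\leq1$ at some point of $|u|\leq s$, then $|h|\leq C$ throughout $|u|\leq s$.

\begin{theorem}\label{thm_elimination}
 Let $K$ be finite and $\epsilon>0$. Let $\bP$ be regular with $D$ columns, $4\leq D\leq C\Lambda$, and suppose that $|[\Phi,\bP]|\leq\epsilon|\bP|$ on $K$. Then $E_n(f,K)\leq CN\Lambda^3\epsilon$.
\end{theorem}

\begin{proof}
 Put
 $$
 s=\frac{c_0}{N\Lambda^3},\qquad L=\log\frac1s,
 $$
 where $c_0\leq1/2$ is an absolute constant to be fixed in Step 3. Until then, the constants $C,c$ do not depend on $c_0$. Notice that $\Lambda\leq L\leq(4+\log\frac1{c_0})\Lambda$. Hence $sNL^3\to0$ for $c_0\to0$, uniformly in $n$.

 \medskip\noindent\emph{Step 1: two random approximants.}
 Choose independently Haar distributed unitary matrices $W$ and $V$ of orders $2$ and $D$, and $\tau$ uniformly distributed in the unit disk. The matrix $W$ acts on $\Cb$ as an isometry of $\chi$ which preserves $\R_{n,n}$. We may therefore replace $\Phi$ by $W\Phi$, and $f$ accordingly. Denote by $P_0=(p_0,q_0)^t$ and $\wt P=(\wt p,\wt q)^t$ the first two columns of $W\bP V$, and put $P=(p,q)^t=P_0-\tau\wt P$. On $K$ we have
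 \begin{equation}\label{residuals}
 |[\Phi,P]|\leq\sqrt2\,\epsilon|\bP|,\qquad|[\Phi,\wt P]|\leq\epsilon|\bP| .
 \end{equation}
 Define the rational functions
 $$
 r=\frac pq,\qquad\wt r=\frac{\wt p}{\wt q},\qquad g=\frac{q_0}{\wt q},\qquad G=g-\tau=\frac q{\wt q},\qquad w=\frac{[P,\wt P]}{\wt q^{\,2}} .
 $$
 The functions $\wt r,g,w$ do not depend on $\tau$, and
 \begin{equation}\label{doublet}
 r=\wt r+\frac wG,\qquad P=G\wt P+(w\wt q,0)^t .
 \end{equation}
 By regularity, the second row of $W\bP$ vanishes nowhere on $\Cb$. So almost surely $q_0$ and $\wt q$ have no common zero on $\Cb$, and $g$ has exact degree $n$.

 Let $\alpha=|P|/|\bP|$ and $\beta=|\wt q|/|\bP|$. With the area measure $\mathfrak m$ of the curve $\bP$, put
 $$
 X=\frac1{s^2}\int_{\{\alpha\leq3s\}}\frac{d\mathfrak m}{\beta^2+s^2}.
 $$
 To estimate the mean of $X$, fix $z$ and $\tau$. The numbers $\alpha$ and $y=|\wt P|/|\bP|$ do not depend on $W$. For given $V$, the number $\beta^2$ is uniformly distributed in $[0,y^2]$. Hence the mean of $(\beta^2+s^2)^{-1}$ over $W$ is $\psi(y^2)$, with the decreasing function $\psi(t)=t^{-1}\log(1+t/s^2)$.

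 Let $v$ be the dominant right singular vector of $\bP(z)$, and let $x_1,x_2$ be the first two entries of $v^*V$. Then $\alpha^2\geq|x_1-\tau x_2|^2/2$ and $y^2\geq|x_2|^2/2$. The pair $(x_1,x_2)$ has a density bounded by $D^2$ on the unit ball of $\C^2$. Integrating first over $x_1$, we obtain
 $$
 \mathbb E\,X\leq CnD^2\int_0^1\psi(t/2)\,dt\leq CNL^4 .
 $$
 Thus, with probability at least $3/4$,
 \begin{equation}\label{boundX}
 X\leq CNL^4 .
 \end{equation}

 \medskip\noindent\emph{Step 2: a domain around each zero of $q$.}
 We call \emph{special} the point $\infty$, the critical points of $g$, and the solutions of
 $$
 w=0,\qquad w=2^i\epsilon,\qquad\wt r=0,\qquad\wt r=2^i\qquad(i=0,1,2,\dots,\ 2^i\leq4/s^2).
 $$
 If $w$ or $\wt r$ is constant we omit the corresponding equations. Let $k(z)$ be the local degree of $g$ at $z$, and let $M$ be the sum of $k(z)$ over all special points. Then $M\leq CNL$, and the special points do not depend on $\tau$.

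 Put $\varrho=(8M)^{-1/2}$. With probability at least $7/8$ we have $|g(z)-\tau|\geq\varrho$ for all special $z$. For any fixed $x$, the mean of $|x-\tau|^{-2}$, taken to be zero when $|x-\tau|<\varrho$, is at most $1+2\log(1/\varrho)$. By Markov's inequality we therefore have, with probability at least $3/4$,
 \begin{equation}\label{boundY}
 \sum_{z\ \rm special}\frac{k(z)}{|G(z)|^2}\leq CNL^2 .
 \end{equation}
 From now on we fix $W,V,\tau$ such that $g$ has degree $n$ and both \eqref{boundX} and \eqref{boundY} hold.

 The function $G$ has $n$ simple zeros $\zeta_1,\dots,\zeta_n$, none of them special. Let $\varphi_j$ be the branch of $G^{-1}$ with $\varphi_j(0)=\zeta_j$. Let $4s_j\leq1$ be the largest radius such that $\varphi_j$ is holomorphic in $|u|<4s_j$ and omits all special points.

 If $4s_j<1$, then $\varphi_j$ tends to a special point $z$ along some radius of this disk, and $|G(z)|=4s_j$. The segment from $0$ to $G(z)$ has at most $k(z)$ lifts ending at $z$, and so $z$ arises in this way for at most $k(z)$ indices $j$. Hence \eqref{boundY} gives
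 \begin{equation}\label{radii}
 \sum_{j=1}^ns_j^{-2}\leq CNL^2,\qquad\mbox{and in particular}\quad s_*:=\min_js_j\geq\frac c{\sqrt NL}.
 \end{equation}
 Each $\varphi_j$ is univalent. The images of the disks $|u|<4s_j$ are pairwise disjoint, since two branches which agree at one point agree on the smaller disk. On these images $G$ is finite. So $\wt q$ does not vanish there, and $\wt r$ and $w$ are holomorphic. We put
 $$
 \Delta_j=\varphi_j(\{|u|<s_j\}).
 $$
 As $G$ has degree $n$, these domains cover the set $\{|G|<s_*\}$.

 \medskip\noindent\emph{Step 3: the exceptional points.}
 We call $z\in K$ \emph{exceptional} if $\alpha(z)<s$. For such a $z$, let $\Omega(z)$ be the component of Lemma~\ref{lem_area} for the curve $\bP$, the center $z$ and the radius $s$. On $\Omega(z)$ we have $\alpha<3s$ and $|\beta-\beta(z)|\leq2s$. Since $\mathfrak m(\Omega(z))\geq s^2$, the contribution of $\Omega(z)$ to $X$ is at least
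 \begin{equation}\label{contribution}
 \frac1{9(\beta(z)^2+s^2)} .
 \end{equation}
 If $sNL^3$ is small enough, it follows from \eqref{boundX} that $\beta(z)\geq c/(\sqrt NL^2)\geq4s$. If it is smaller still, then by \eqref{radii} we have on $\Omega(z)$
 $$
 |G|\leq\frac\alpha\beta\leq\frac{6s}{\beta(z)}\leq Cs\sqrt NL^2<s_* .
 $$
 We fix $c_0$ accordingly, so that from now on $L\leq C\Lambda$. Being connected, $\Omega(z)$ is contained in a single $\Delta_j$.

 Let $J$ be the set of those $j$ for which $\Delta_j$ contains an exceptional point. For $j\in J$ choose one such point $z_j$, and put $\beta_j=\beta(z_j)$. The sets $\Omega(z_j)$ are disjoint, and so \eqref{contribution} gives $\sum_{j\in J}\beta_j^{-2}\leq18X$. By the Cauchy-Schwarz inequality, \eqref{boundX} and \eqref{radii},
 \begin{equation}\label{boundB}
 B:=\sum_{j\in J}\frac\epsilon{\beta_js_j}\leq CN\Lambda^3\epsilon .
 \end{equation}
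 Since $E_n(f,K)\leq1$, we may assume that $B$ is smaller than any given absolute constant.

 \medskip\noindent\emph{Step 4: the size of the doublets.}
 For $j\in J$ put $t_j=(1+|\wt r(z_j)|^2)^{1/2}$, so that $1\leq t_j\leq1/\beta_j$. At $z_j$ we have $|P|\leq s|\bP|\leq|\wt P|/4$. Hence \eqref{coordinates} and \eqref{residuals} give
 $$
 |[P,\wt P]|\leq|[\Phi,P]|\,|\wt P|+|[\Phi,\wt P]|\,|P|\leq2\epsilon|\bP|\,|\wt P|\quad\mbox{at $z_j$},
 $$
 that is, $|w(z_j)|\leq2\epsilon t_j/\beta_j$. Choose $i$ with $2t_j/\beta_j\leq2^i\leq4t_j/\beta_j\leq4/s^2$. Schottky's theorem for $(w\circ\varphi_j)/(2^i\epsilon)$ yields
 \begin{equation}\label{boundw}
 |w|\leq C\epsilon t_j/\beta_j\quad\mbox{on $\overline\Delta_j$}.
 \end{equation}
 Split $J$ into $J_1=\{j:|\wt r(z_j)|<1\}$ and $J_2=J\setminus J_1$. For $j\in J_2$ choose $i\geq0$ with $2^i\leq|\wt r(z_j)|<2^{i+1}$. Schottky's theorem for $2^i/(\wt r\circ\varphi_j)$ yields
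 \begin{equation}\label{boundr}
 |\wt r|\geq c\,t_j\quad\mbox{on $\overline\Delta_j$},\qquad j\in J_2 .
 \end{equation}
 If $w$ or $\wt r$ is constant, the corresponding inequality is immediate.

 \medskip\noindent\emph{Step 5: elimination.}
 For $j\in J_1$ we have $t_j<\sqrt2$. By \eqref{doublet} and \eqref{boundw}, the function $r$ has at most one pole in $\Delta_j$, and $|r-\wt r|\leq C\epsilon/(\beta_js_j)$ on $\partial\Delta_j$. Lemma~\ref{lem_delete} provides $r_1=r-S\in\R_{n,n}$ with
 $$
 |S|\leq CB\quad\mbox{outside $\textstyle\bigcup_{j\in J_1}\Delta_j$},\qquad
 |r_1-\wt r|\leq CB\quad\mbox{in $\textstyle\bigcup_{j\in J_1}\Delta_j$}.
 $$
 In the remaining domains we remove zeros instead of poles. Let $j\in J_2$. The function $\rho=\wt r-S$ is holomorphic on $\overline\Delta_j$. It satisfies $|\rho|\geq ct_j$ there, by \eqref{boundr} and because $B$ is small. From $r_1=\rho+w/G$ we get
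 $$
 \frac1{r_1}-\frac1\rho=-\frac{w/\rho^2}{G+w/\rho},\qquad
 \Bigl|\frac w\rho\Bigr|\leq\frac{C\epsilon}{\beta_j}\leq CBs_j\leq\frac{s_j}2 .
 $$
 By Rouch\'e's theorem, $1/r_1$ has at most one pole in $\Delta_j$. Also, $|1/r_1-1/\rho|\leq C\epsilon/(\beta_js_j)$ on $\partial\Delta_j$. We apply Lemma~\ref{lem_delete} to $1/r_1$ and the domains with $j\in J_2$, and call $R\in\R_{n,n}$ the reciprocal of the resulting function. If $J_2$ is empty we put $R=r_1$.

 The chordal distance is invariant under taking reciprocals, and is bounded by the Euclidean distance. Combining the two eliminations, we find that
 \begin{equation}\label{close}
 \chi(R,r)\leq CB\quad\mbox{outside $\textstyle\bigcup_{j\in J}\Delta_j$},\qquad
 \chi(R,\wt r)\leq CB\quad\mbox{in $\textstyle\bigcup_{j\in J}\Delta_j$}.
 \end{equation}

 \medskip\noindent\emph{Step 6: the error on $K$.}
 A point $z\in K$ outside $\bigcup_{j\in J}\Delta_j$ is not exceptional. So $\chi(f,r)\leq\sqrt2\epsilon/s$ at $z$, by \eqref{chordal} and \eqref{residuals}.

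 Now let $z\in K\cap\Delta_j$ with $j\in J$. We claim that $|\wt P(z)|\geq s|\bP(z)|$. For exceptional $z$ this follows from $\beta(z)\geq4s$. For other $z$, notice that $|\wt P|\geq ct_j|\wt q|$ on $\Delta_j$; this is trivial for $j\in J_1$, and follows from \eqref{boundr} for $j\in J_2$. By \eqref{doublet} and \eqref{boundw}, we get at $z$
 $$
 s|\bP|\leq|P|\leq\bigl(s_j+C\epsilon/\beta_j\bigr)|\wt P|\leq(1/4+CB)|\wt P|\leq|\wt P|,
 $$
 as claimed. Thus $\chi(f,\wt r)\leq\epsilon/s$ at $z$.

 Together with \eqref{close} and \eqref{boundB}, we arrive at $\chi_K(f,R)\leq\sqrt2\epsilon/s+CB\leq CN\Lambda^3\epsilon$.
\end{proof}

We are now in a position to prove the main results.

\begin{proof}[Proof of Theorem~\ref{thm_weights}]
 The lower bound in (a) was noted after \eqref{def_lambda}. Let $K'\subset K$ be finite and $\epsilon_0>\lambda_n(f,K)$. Since $\lambda_n(f,K')\leq\lambda_n(f,K)$, Lemma~\ref{lem_mixture} and Theorem~\ref{thm_elimination} give $E_n(f,K')\leq CN\Lambda^{7/2}\epsilon_0$. The upper bound in (a) now follows from the second part of Lemma~\ref{lem_linear}. Part (b) follows from (a) and Lemma~\ref{lem_sampling}(b). The last assertion was shown in Example~\ref{exa_sharp}.
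\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_finite}]
 The lower bound is obvious. By Lemma~\ref{lem_sampling}(a) we have $\lambda_n(f,K)\leq3N\delta_n(f,K)$, and it remains to apply Theorem~\ref{thm_weights}(a).
\end{proof}

\section{Lawson's iteration and other related results}\label{sec6}

\subsection{Eigenvalue problems on $2n+2$ points}\label{sec6.1}

For real data, the leveled error on $2n+2$ points is an eigenvalue of a symmetric problem with the weights $1/|\omega'(z_i)|$. This goes back to Werner \cite{Wer}, and underlies the Remez algorithm of Filip, Nakatsukasa, Trefethen and Beckermann \cite{FNTB}. The use of a Takagi vector to obtain an error of constant modulus is familiar from \cite{AAK}, and a similar device appears in Rump's work on the structured distance to singularity \cite{Rump}. Theorem~\ref{thm_points} combines these ideas. What is new, to our knowledge, is the upper bound of Theorem~\ref{thm_finite}, both in the chordal metric and in the uniform norm.

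\subsection{Convex relaxations}

For finite $K$, the number $\lambda_n^{\ab}(f,K)$ is the optimal value of the dual problem which Zhang, Yang, Yang and Zhang \cite{ZYYZ} associate with Lawson's iteration. They show that it equals the best error under Ruttan's sufficient condition for optimality \cite{Rut}. Corollary~\ref{cor_abs} bounds the duality gap without any such condition.

General rounding methods for semidefinite relaxations, see for instance \cite{HLNZ}, lose a factor which grows with the number of constraints, here the number of points of $K$. The closest earlier result known to us with a factor depending only on the degree is due to Megretski \cite{Meg}. It concerns a related relaxation for $H^\infty$ model reduction, that is, the uniform norm on the unit circle, and its factor is linear in the degree.

For finite $K$ our proof is constructive. It consists of a semidefinite feasibility problem of order $2n+2$, random choices which succeed with probability bounded below, and the removal of certain poles and zeros. We have not studied the effect of rounding errors on these steps.

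\subsection{Hankel operators and the removal of poles}

For analytic functions with polar singular set, precise $n$th root asymptotics of the best error in the uniform norm are known, see Baratchart, Stahl and Yattselev \cite{BSY} and the references therein. Our bounds do not evaluate such rates. They hold for each fixed $n$, and require no analyticity. In control theory, the chordal distance on the unit circle, combined with a winding number condition, is the $\nu$-gap metric of Vinnicombe \cite{Vin}.

Dropping spurious terms of a partial fraction decomposition is an old idea, used by Stahl \cite{St96} for Pad\'e approximants of hyperelliptic functions. Estimates like that of Lemma~\ref{lem_delete} go back to Gonchar and Grigoryan \cite{GG}. The additional point in \S\ref{sec5} is that the second approximant $\wt r$ supplies disjoint domains $\Delta_j$ around the doublets, on whatever scale these occur. The estimate \eqref{boundB} then bounds their total cost in terms of the degree alone.

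\section{Conclusions}\label{sec7}

For approximants of type $(n,n)$, an arbitrary compact set $K\subset\C$ and an arbitrary continuous $f:K\to\Cb$, we have compared the best chordal error with three simpler quantities. Leaving aside constants and logarithms, it exceeds
\begin{itemize}
 \item the supremum of $\sigma_{\min}(A(Z))$ over sets $Z$ of $2n+2$ points by a factor of at most $n^2$, see Theorem~\ref{thm_finite};
 \item the supremum of the best errors on $32(n+1)$ points by a factor of at most $n$, see Theorem~\ref{thm_weights}(b);
 \item the supremum of the weighted least squares residuals by a factor of at most $n$, see Theorem~\ref{thm_weights}(a).
\end{itemize}
The last two powers are optimal, and the same bounds hold in the uniform norm for finite-valued $f$.

Several questions remain open. The optimal power in Theorem~\ref{thm_finite} lies between $1$ and $2$, and we have not determined it. The function in Example~\ref{exa_sharp} is not analytic, so smaller factors might be possible for functions meromorphic on a disk. Finally, our elimination uses rotations of the sphere and the passage from $r$ to $1/r$. Neither preserves the type $(m,n)$ for $m\neq n$, and this case is not covered here.

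\end{document}
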